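# Q-SUPERLINEAR QUASI-NEWTON METHODS FOR STRUCTURED NONSMOOTH OPERATOR EQUATIONS: SEPARABILITY IN PLACE OF COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regular solutions of Banach space equations $F(G(q))+\hat G(q)=0$, where $G$ and $\hat G$ are semismooth and the derivative of $F$ exists at the solution but cannot be evaluated. The superlinear convergence theory of Broyden-type methods requires this derivative to be known in advance up to a compact operator. We show that the compact operators can be replaced by any prescribed space of operators that is separable in the operator norm. If the initial operator error is small and belongs to such a space, a hybrid quasi-Newton method with one evaluation of $F$ per iteration converges locally q-superlinearly. Neither a Hilbert space structure nor a Hölder condition is needed. If $\hat G$ is locally calm, a second method dispenses with the initial operator.

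For $F$ acting between separable Hilbert spaces we also prove the converse. A deterministic method with one evaluation per iterate that is locally q-superlinear whenever the derivative lies in a given set exists if and only if this set is separable. For multiplication operators on $L^2$ with bounded measurable coefficients, deterministic methods cannot even guarantee r-superlinear convergence.

**Key words.** Semismooth Newton-type methods, quasi-Newton methods, superlinear convergence, noncompact operators, separability, lower bounds

**AMS subject classifications.** 47J25, 49J52, 49M15, 65J15, 65Y20, 90C53

## 1. Introduction.

In infinite dimensions a quasi-Newton method can learn only part of a derivative, and the rest has to be supplied by the user. This paper determines how much can be learned. We study the equation

$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0,$$

with Banach spaces $Q,U,V$, semismooth mappings $G:Q\to U$ and $\hat G:Q\to V$, and a mapping $F:U\to V$ of which only values are available. We write $\bar q$ for a solution and set $\bar u:=G(\bar q)$.

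Mannel and Rund [17] combine generalized derivatives of $G$ and $\hat G$ with a Broyden approximation $B_k$ of $F'$. Under the regularity assumptions of semismooth Newton methods they prove local q-superlinear convergence if $U$ is a Hilbert space, $F$ satisfies a Hölder-type differentiability condition, and $B_0-F'(\bar u)$ is small and *compact* [17, Theorem 4.17]. Compactness is a serious restriction. It typically fails for quasilinear elliptic equations, whose leading coefficients depend on the unknown solution, and for convolution operators on unbounded domains.

Suppose instead that all we know is $F'(\bar u)\in\mathcal S$ for some set $\mathcal S\subset\mathcal L(U,V)$. For which $\mathcal S$ is there a locally q-superlinear method that evaluates $F$ once per iteration? We obtain the following answers at regular solutions, as specified in Assumption 3.1.

- Let $F'(\bar u)-B_0$ be small and belong to a known norm-separable subspace. Then a hybrid method with a Broyden-like update converges locally q-superlinearly. The spaces $Q,U,V$ are arbitrary Banach spaces, and $F$ need only be Fréchet differentiable at $\bar u$. Hölder and approximation conditions yield an explicit rate that does not involve the dimension (Theorem 4.4).
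- If $\mathcal S$ is norm-separable and $\hat G$ is locally calm, no initial approximation $B_0$ is needed (Theorem 4.6).
- If $U$ and $V$ are separable Hilbert spaces, then norm-separability of $\mathcal S$ is also *necessary*, for deterministic methods of any form (Theorem 5.6). The same characterization holds for ordinary $C^1$ equations (Corollary 5.7).
- For multiplication operators on $L^2(0,1)$ with bounded measurable coefficients, every deterministic method is at best r-linear on some problem with affine $G,\hat G$ and $F\in C^2$ (Theorem 5.8). Continuous coefficients, by contrast, form a separable class.

The compact operators between separable Hilbert spaces form a separable space. Our results identify this as the property that makes a q-superlinear method possible for them.

The positive results rest on the following idea. For a fixed tolerance, separability allows us to fit an operator to the secant data with finitely many corrections. Lowering the tolerance restarts the fitting and may bring back large errors, which q-superlinear convergence does not permit. We therefore keep one operator for each tolerance and take the step of the finest one that is consistent with the coarser ones.

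The converse rests on a counting argument. A small nonlinearity can round all data seen by a method to a countable set. The method then has only countably many histories, and these can anticipate only a separable set of derivatives.

We turn to earlier work. Compactness conditions underlie the superlinear convergence theory of Broyden-like methods in Hilbert and Banach spaces [21, 11, 15, 12, 2, 17]. Examples in [22, 11] show that the classical updates can lose superlinear convergence without them. Pointwise updates such as [14] approximate multiplication operators by exploiting the pointwise structure of specific problems. Least-change updates with general inner products are studied in finite dimensions in [8]. Closest to our first algorithm is [13], where Hessian approximations with bounded spectrum are computed by online learning. Rates of the form $(C/\sqrt k)^k$ appear there and in [20], again in finite dimensions. The approximation of structured matrices from matrix-vector products is treated in [4, 1]. We are not aware of an earlier result for general separable classes, or of the converse.

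Several of our tools are borrowed. The update is a projected Polyak step [19] with a dead zone, as in passive-aggressive learning [5]. The selection rule is modeled on Lepskii's principle [16]. The second algorithm uses identification by enumeration [10] and is related to the automatic selection of sequence transformations [6]. The lower bounds draw on resisting oracles [18], on the diagonal arguments of [3, 7], and on the classical device of mapping one countable dense set into another by small corrections [9].

Section 2 contains auxiliary results. Section 3 presents the hybrid method, the assumptions, and examples. Convergence is proved in section 4 and the necessity of separability in section 5. Section 6 concludes.

## 2. Preliminaries.

### 2.1. Notation.

All spaces are real, $\mathbb N=\{1,2,\dots\}$, and $\mathbb N_0=\mathbb N\cup\{0\}$. We omit the index of a norm and write $\mathbb B_r(x)$ for the open ball. Closure and separability of sets of operators always refer to the operator norm.

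A sequence $(x^k)$ converges *q-superlinearly* to $\bar x$ if $\|x^{k+1}-\bar x\|\le\varepsilon_k\|x^k-\bar x\|$ for all large $k$, with $\varepsilon_k\to0$. It converges *r-superlinearly* if $\|x^k-\bar x\|^{1/k}\to0$. If an algorithm stops, we continue its sequence of iterates by repeating the last one.

We use Banach's lemma in the following form: if $\|L^{-1}\|\le C$ and $\|L-\tilde L\|\le 1/(2C)$, then $\tilde L$ is invertible and $\|\tilde L^{-1}\|\le2C$.

### 2.2. Semismoothness and calmness.

We adopt the notions of [23, 17].

**Definition 2.1.** *Let $\Phi:X\to Y$ be continuous near $\bar x$, and let $\partial\Phi:X\rightrightarrows\mathcal L(X,Y)$ have nonempty values. Then $\Phi$ is* semismooth at $\bar x$ *if*

$$\sup_{M\in\partial\Phi(\bar x+h)}\|\Phi(\bar x+h)-\Phi(\bar x)-Mh\|=o(\|h\|)\qquad(h\to0).$$

*It is* locally calm at $\bar x$ *if $\|\Phi(\bar x+h)-\Phi(\bar x)\|=O(\|h\|)$.*

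### 2.3. A secant update with tolerance.

Let $U,V$ be Banach spaces. We describe a space of operators by a Hilbert space $Z$ of parameters and a linear map

$$T:Z\to\mathcal L(U,V),\qquad \|Tz\|\le\|z\|.\tag{2.1}$$

Every separable closed subspace of $\mathcal L(U,V)$ has the form $\overline{T(Z)}$. Indeed, if $(D_i)_{i\in\mathbb N}$ is dense in its unit ball, take $Z=\ell^2$ and $Tz=\sum_i2^{-i}z_iD_i$.

For $\rho>0$ the set $Z_\rho:=\{z:\|Tz\|\le\rho\}$ is closed and convex. Let $\Pi$ be the metric projection onto it.

**Definition 2.2.** *Let $z\in Z_\rho$, $d\in U$ with $\|d\|\le1$, $v\in V$, and $\tau>0$. Put $r:=v-(Tz)d$. The update $z_+=\mathcal U(z;d,v,\tau)$ is defined as follows.*

*1) If $\|r\|\le2\tau$, the update is* passive *and $z_+:=z$.*

*2) Otherwise it is* active. *Choose $l\in V^*$ with $\|l\|=1$ and $l(r)=\|r\|$, let $g\in Z$ represent the functional $w\mapsto l((Tw)d)$, and set*

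$$z_+:=\Pi\big(z+(\|r\|-\tau)g\big).$$

**Lemma 2.3.** *Let $z_*\in Z_\rho$ and $\xi\ge0$ satisfy $\|v-(Tz_*)d\|\le\tau+\xi$. If the update is active, then*

$$\|z_+-z_*\|^2\le\|z-z_*\|^2-\tfrac12\tau^2+2\xi^2 .$$

*Proof.* Let $\lambda:=\|r\|-\tau>\tau$. We have $\|g\|\le1$ and

$$(g,z_*-z)_Z=l(r)-l(v-(Tz_*)d)\ge\lambda-\xi.$$

Since $\Pi$ is nonexpansive and fixes $z_*$,

$$\|z_+-z_*\|^2\le\|z-z_*\|^2-\lambda^2+2\lambda\xi\le\|z-z_*\|^2-\tfrac12\lambda^2+2\xi^2 .\qquad\square$$

### 2.4. A selection rule.

For points $x_0,\dots,x_n$ of a normed space and $h>0$, define

$$\mu(x_0,\dots,x_n;h):=\max\big\{m\in\{0,\dots,n\}:\ \|x_j-x_{j-1}\|\le2^{-j}h\ \text{ for }1\le j\le m\big\}.$$

**Lemma 2.4.** *Let $\mu=\mu(x_0,\dots,x_n;h)$ and $m\le n$.*

*1) If $\mu\ge m$, then $\|x_\mu-x_m\|\le2^{-m}h$.*

*2) If $\|x_j-\bar x\|\le2^{-j}h/3$ for $0\le j\le m$, then $\|x_\mu-\bar x\|\le\frac43\,2^{-m}h$.*

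*Proof.* Part 1) follows by summing a geometric series. In 2) the triangle inequality gives $\mu\ge m$, so 1) applies. $\square$

## 3. Problem setting, hybrid method, main assumptions, examples.

### 3.1. Problem setting and algorithm.

Let $Q,U,V$ be Banach spaces and let $H$ be as in (P). The following method keeps one approximation of $F'(\bar u)$ for each *level* $m$. Level $m$ works with the tolerance $\tau_m:=2^{-m}\rho$.

---

**Algorithm 1: Hybrid quasi-Newton method with several tolerances**

**Input:** $q^0\in Q$, $B_0\in\mathcal L(U,V)$, $\rho>0$, $T$ as in (2.1), and a nondecreasing unbounded sequence $(m_k)\subset\mathbb N_0$.

Set $u^0:=G(q^0)$ and $z^{0,m}:=0$ for all $m$. For $k=0,1,2,\dots$:

1. If $H(q^k)=0$, stop.
2. Choose $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$.
3. For $0\le m\le m_k$ set $B_{k,m}:=B_0+Tz^{k,m}$ and solve $(B_{k,m}M_k+\hat M_k)s^{k,m}=-H(q^k)$.
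4. Set $\mu_k:=\mu(s^{k,0},\dots,s^{k,m_k};\|s^{k,0}\|)$ and $s^k:=s^{k,\mu_k}$.
5. Set $q^{k+1}:=q^k+s^k$ and $u^{k+1}:=G(q^{k+1})$.
6. Set $s_u^k:=u^{k+1}-u^k$, $y^k:=F(u^{k+1})-F(u^k)$, and $\nu_k:=\max\{\|s^k\|,\|s_u^k\|\}$.
7. For $m\le m_k$ set $z^{k+1,m}:=\mathcal U\big(z^{k,m};\,s_u^k/\nu_k,\,(y^k-B_0s_u^k)/\nu_k,\,\tau_m\big)$. For $m>m_k$ set $z^{k+1,m}:=0$.

---

An iteration requires one evaluation of $F$, the solution of $m_k+1$ linear systems, and one projection for each active update. The sequence $(m_k)$ may grow arbitrarily slowly.

To see the connection with Broyden's method, let $U,V$ be Hilbert spaces, $G=\mathrm{id}$, $Z$ the Hilbert–Schmidt operators, and $T$ the inclusion. Before the projection, an active update reads

$$B_+=B+\sigma\,(y-Bs)\frac{(s,\cdot)_U}{\|s\|^2},\qquad\sigma=1-\frac{\tau\|s\|}{\|y-Bs\|}\in(\tfrac12,1).$$

This is the generalized Broyden update of [17], and $\overline{T(Z)}$ is the space of compact operators.

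### 3.2. Main assumptions and consequences.

**Assumption 3.1.** Suppose that

- $H(\bar q)=0$, and $G$ and $\hat G$ are semismooth at $\bar q$;
- $F$ is Fréchet differentiable at $\bar u:=G(\bar q)$, with derivative $A:=F'(\bar u)$;
- there are $C_M\ge1$ and $C_H,\delta_0>0$ such that, whenever $0<\|q-\bar q\|<\delta_0$, $M\in\partial G(q)$ and $\hat M\in\partial\hat G(q)$, the operator $AM+\hat M$ is invertible and
$$\|M\|\le C_M,\qquad\|(AM+\hat M)^{-1}\|\le C_H .$$

**Assumption 3.2.** Assumption 3.1 holds and $\hat G$ is locally calm at $\bar q$.

Assumption 3.1 is weaker than [17, Assumption 3.3]. Algorithm 1 does not need Assumption 3.2.

**Lemma 3.3.** *Let Assumption 3.1 hold. There are $\delta_1\in(0,\delta_0]$ and a nondecreasing function $\omega:[0,\delta_1)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$ such that the following holds whenever $e:=\|q-\bar q\|<\delta_1$ and $u:=G(q)$.*

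*1) We have $\|u-\bar u\|\le2C_Me$, $\ \|F(u)-F(\bar u)-A(u-\bar u)\|\le\omega(e)e$, and $e\le2C_H\|H(q)\|$.*

*2) Let $e>0$, $M\in\partial G(q)$, $\hat M\in\partial\hat G(q)$, and $\|B-A\|\le1/(2C_MC_H)$. Then $s:=-(BM+\hat M)^{-1}H(q)$ is well-defined and*

$$\|q+s-\bar q\|\le2C_H\big(\|F(u)-F(\bar u)-B(u-\bar u)\|+\omega(e)e\big).\tag{3.1}$$

*In particular,*

$$\|q+s-\bar q\|\le4C_H\big(C_M\|B-A\|+\omega(e)\big)e.\tag{3.2}$$

*Proof.* Part 1) is trivial for $e=0$, so let $e>0$. Consider the remainders

$$r_G:=u-\bar u-M(q-\bar q),\qquad r_{\hat G}:=\hat G(q)-\hat G(\bar q)-\hat M(q-\bar q),\qquad r_F:=F(u)-F(\bar u)-A(u-\bar u).$$

The first two are $o(e)$, uniformly in $M$ and $\hat M$. Hence $\|u-\bar u\|\le2C_Me$ for small $e$, and therefore $r_F=o(e)$. Set $\omega(0):=0$, and let $\omega(t)$ be the supremum of

$$\frac1e\Big(\|r_F\|+\Big(\|A\|+\frac1{2C_MC_H}\Big)\|r_G\|+\|r_{\hat G}\|\Big)$$

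over all $q,M,\hat M$ with $0<e\le t$. Choose $\delta_1$ so small that also $\omega\le1/(2C_H)$ on $[0,\delta_1)$. Since $H(\bar q)=0$,

$$(BM+\hat M)(q-\bar q)-H(q)=-\big[F(u)-F(\bar u)-B(u-\bar u)\big]-Br_G-r_{\hat G}.\tag{3.3}$$

For $B=A$ this gives $e\le C_H(\|H(q)\|+\omega(e)e)$, which completes the proof of 1). In 2), Banach's lemma yields $\|(BM+\hat M)^{-1}\|\le2C_H$, so (3.1) follows from (3.3). Inserting 1) gives (3.2). $\square$

*Remark 3.4.* If $G$ and $\hat G$ have semismoothness remainders of order $1+\eta$, and the remainder of $F$ at $\bar u$ has the same order, then $\omega(t)=O(t^\eta)$.

### 3.3. Examples of separable classes.

Every family of operators that depends norm-continuously on a parameter from a separable metric space is separable, and so is its closed linear span. This covers many noncompact operators. Below, $\Omega\subset\mathbb R^n$ is a bounded smooth domain.

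1) *Compact operators.* If $U$ is a separable Hilbert space and $V$ is separable, the compact operators form a separable space.

2) *Continuous multipliers.* Let $U=V=L^p(\Omega)$ and $Z=H^t(\Omega)$ with an integer $t>n/2$ and a suitably scaled norm. If $Tz$ is multiplication by $z$, then $\overline{T(Z)}$ consists of the multiplications by all functions in $C(\overline\Omega)$. Only the zero operator among them is compact.

3) *Quasilinear operators.* Let $n<p<\infty$, $U=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$, $V=L^p(\Omega)$, and

$$F(u)=\sum_{i,j}a_{ij}(x,u,\nabla u)\partial_{ij}u+a_0(x,u,\nabla u)$$

with smooth functions $a_{ij},a_0$. Then $F'(\bar u)$ is a second-order operator with leading coefficients in $C(\overline\Omega)$ and lower-order coefficients in $L^p(\Omega)$. All operators of this kind form a single separable class.

4) *Constraints on an unbounded domain.* Let $Q=V=L^2(\mathbb R)\cap L^\infty(\mathbb R)$, $U=L^2(\mathbb R)$, and $G(q)=\max\{-1,\min\{1,q\}\}$. Let $\partial G(q)$ consist of multiplication by the indicator function of $\{|q|<1\}$. For small $h$ the remainder is bounded by $|h|$ and supported in $\{0<\big||\bar q|-1\big|\le\|h\|_\infty\}$. The measure of this set tends to zero, so $G$ is semismooth.

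Let $F(u)=a_1*\varphi(a_2*u)$ with $a_1,a_2\in L^1\cap L^2$, $\varphi\in C^2(\mathbb R)$, and $\varphi(0)=0$. Then $F'(\bar u)v=a_1*(\psi\,(a_2*v))$ with $\psi\in\mathbb R+C_0(\mathbb R)$. These operators are in general not compact. They form a separable class even when $a_1,a_2,\varphi$ are all unknown.

## 4. Convergence analysis.

We write $e_k:=\|q^k-\bar q\|$ and $E:=A-B_0$. The analysis of Algorithm 1 uses the conditions

$$\|E\|\le\rho,\qquad\kappa:=\rho\,C_MC_H\le\frac1{100},\qquad e_0<\delta_1,\qquad\omega(e_0)\le\rho .\tag{4.1}$$

The last two hold for all $q^0$ sufficiently close to $\bar q$.

### 4.1. Linear convergence.

**Theorem 4.1.** *Let Assumption 3.1 and (4.1) hold. Then Algorithm 1 is well-defined and can stop only at $\bar q$. In every completed iteration, and for all $m\le m_k$,*

$$e_{k+1}\le\tfrac12e_k,\qquad\tfrac12e_k\le\|s^{k,m}\|\le\tfrac32e_k,\qquad\tfrac12e_k\le\nu_k\le3C_Me_k.\tag{4.2}$$

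*Proof.* Suppose inductively that $e_k\le e_0$. If $H(q^k)=0$, then $q^k=\bar q$ by Lemma 3.3 1). Otherwise $e_k>0$. Since $z^{k,m}\in Z_\rho$, we have $\|B_{k,m}-A\|\le2\rho$. By Lemma 3.3 2), all steps exist and

$$\|q^k+s^{k,m}-\bar q\|\le4C_H(2C_M\rho+\rho)e_k\le12\kappa e_k\le\tfrac12e_k.$$

This gives the first two claims in (4.2). The third follows from the second and $\|s_u^k\|\le2C_M(e_k+e_{k+1})$. $\square$

### 4.2. Superlinear convergence.

#### 4.2.1. Preliminaries.

We first show that each level is corrected only finitely often. Let $N_m$ be the total number of active updates on level $m$.

**Lemma 4.2.** *Let Assumption 3.1 and (4.1) hold, and let $z_*\in Z_\rho$ satisfy $\|Tz_*-E\|\le\tau_m$. Then $N_m$ is finite, and*

$$N_m\le\frac2{\tau_m^2}\Big(\|z_*\|^2+18\sum_k\omega(e_k)^2\Big).\tag{4.3}$$

*Proof.* Lemma 3.3 1) and (4.2) give

$$\|y^k-As_u^k\|\le\omega(e_k)(e_k+e_{k+1})\le3\omega(e_k)\nu_k.$$

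Hence Lemma 2.3 applies with $\xi=3\omega(e_k)$. An active update in iteration $k$ thus satisfies

$$\|z^{k+1,m}-z_*\|^2\le\|z^{k,m}-z_*\|^2-\tfrac12\tau_m^2+18\,\omega(e_k)^2 .$$

In all other iterations the parameter is unchanged. For large $k$ every active update lowers the squared distance by at least $\tau_m^2/4$, so $N_m<\infty$. Summation gives (4.3). $\square$

The next lemma is the central estimate. If the coarse levels pass the secant test, then the step just taken was accurate, whatever the state of the finer levels.

**Lemma 4.3.** *Let Assumption 3.1 and (4.1) hold. Suppose that $m\le m_k$, that $\omega(e_k)\le\tau_m$, and that the updates on the levels $0,\dots,m$ are passive in iteration $k$. Then*

$$e_{k+1}\le2^{1-m}e_k .$$

*Proof.* Let $j\le m$ and $B:=B_{k,j}$. Passivity means $\|y^k-Bs_u^k\|\le2\tau_j\nu_k$, which is at most $6C_M\tau_je_k$. Moreover,

$$F(u^k)-F(\bar u)-B(u^k-\bar u)=-(y^k-Bs_u^k)+\big[F(u^{k+1})-F(\bar u)-B(u^{k+1}-\bar u)\big].$$

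By Lemma 3.3 1) the bracket has norm at most $(\rho+4C_M\rho)e_{k+1}\le5C_M\rho\,e_{k+1}$. Put $a_j:=\|q^k+s^{k,j}-\bar q\|$. From (3.1) and $\omega(e_k)\le\tau_j$ we obtain

$$a_j\le14\kappa\,2^{-j}e_k+10\kappa\,e_{k+1}\le0.14\cdot2^{-j}e_k+0.1\,e_{k+1}\qquad(0\le j\le m).\tag{4.4}$$

Assume that $\mu:=\mu_k<m$. Since $a_\mu=e_{k+1}$, (4.4) yields $a_\mu\le0.16\cdot2^{-\mu}e_k$. A second application yields $a_{\mu+1}\le0.086\cdot2^{-\mu}e_k$. Therefore

$$\|s^{k,\mu+1}-s^{k,\mu}\|\le a_\mu+a_{\mu+1}\le\tfrac14\,2^{-\mu}e_k\le2^{-(\mu+1)}\|s^{k,0}\|,$$

which contradicts the maximality of $\mu$. Thus $\mu_k\ge m$. Lemma 2.4 1), (4.2) and (4.4) now give

$$e_{k+1}\le a_m+\tfrac32\,2^{-m}e_k\le1.64\cdot2^{-m}e_k+0.1\,e_{k+1},$$

and the claim follows. $\square$

#### 4.2.2. Results.

**Theorem 4.4.** *Let Assumption 3.1 and (4.1) hold, and let $F'(\bar u)-B_0\in\overline{T(Z)}$. Then:*

*1) The iterates of Algorithm 1 converge q-superlinearly to $\bar q$.*

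*2) Suppose in addition that*

- *$m_k\ge\log_2(k+1)$ for all $k$;*
- *$\omega(t)\le C_\omega t^\eta$ on $[0,\delta_1)$ for some $C_\omega,\eta>0$, and $C_\omega e_0^\eta\le\rho$;*
- *there are $R,\theta\ge0$ such that for every $m\in\mathbb N_0$ some $z\in Z_\rho$ satisfies $\|Tz-E\|\le2^{-m}\rho$ and $\|z\|\le R\,2^{\theta m}\rho$.*

*Then, with a constant $C$ that depends only on $R$ and $\eta$,*

$$\|q^k-\bar q\|\le\big(Ck^{-\alpha}\big)^k\,\|q^0-\bar q\|\quad\text{for all }k\in\mathbb N,\qquad\alpha:=\frac1{2+2\theta}.$$

*Proof.* **Proof of 1):** We may assume that the algorithm does not stop. Since $\|E\|\le\rho$, rescaling an approximating sequence shows that $E\in\overline{T(Z_\rho)}$. By Lemma 4.2 every $N_m$ is finite. For fixed $m$, the hypotheses of Lemma 4.3 therefore hold for all large $k$. Hence $\limsup_k e_{k+1}/e_k\le2^{1-m}$ for every $m$.

**Proof of 2):** By (4.2) we have $\omega(e_k)\le\rho\,2^{-\eta k}$. Thus (4.3) gives

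$$N_m\le2\cdot4^m\Big(R^24^{\theta m}+\frac{18}{1-4^{-\eta}}\Big).$$

Fewer than $2^m$ iterations have $m_k<m$, and at most $1+m/\eta$ have $\omega(e_k)>\tau_m$. By Lemma 4.3 there is $K=K(R,\eta)\ge1$ such that

$$\#\{k:\ e_{k+1}>2^{1-m}e_k\}\le2^m+1+\frac m\eta+\sum_{j=0}^mN_j\le K\,2^{m/\alpha}\qquad(m\in\mathbb N_0).$$

Let $e_k>0$, and arrange the ratios $e_1/e_0,\dots,e_k/e_{k-1}$ as $b_1\ge\dots\ge b_k$. Given $i$, choose $m$ with $2^{1-m}<b_i\le2^{2-m}$. Then $i\le K2^{m/\alpha}$, so $b_i\le4(K/i)^\alpha$. Multiplying these bounds and using $k!\ge(k/3)^k$ proves the claim with $C=4\sqrt{3K}$. $\square$

*Remark 4.5.* If $E\in T(Z)$, one can take $\theta=0$ and obtains the rate $(C/\sqrt k)^k$. In example 2) of section 3.3, let $E$ be multiplication by a $\gamma$-Hölder function with $0<\gamma\le1$. Mollification at scale $h$ gives a uniform error $O(h^\gamma)$ and an $H^t$ norm $O(h^{\gamma-t})$. Hence one can take $\alpha=\gamma/(2t)$.

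### 4.3. Convergence without an initial operator.

The characterization in section 5 requires a method whose only input, apart from $q^0$, is the class $\mathcal S$. The method below serves this purpose and is not designed for efficiency.

Let $\mathcal S\ne\emptyset$ be separable. Let $(D_i)_{i\in\mathbb N}$ be a dense sequence in $\mathcal S$ in which every member occurs infinitely often. Given $q^k,M_k,\hat M_k$, put $h_k:=\|H(q^k)\|$ and

$$p^{k,i}:=q^k-(D_iM_k+\hat M_k)^{-1}H(q^k),$$

provided that the inverse exists and the step has norm at most $\sqrt{h_k}$. Otherwise put $p^{k,i}:=q^k$.

---

**Algorithm 2: Hybrid method without initial operator**

**Input:** $q^0\in Q$ and $(D_i)$.

For every $m\in\mathbb N_0$ set $i_m:=1$ and let $\mathcal P_m$ be an empty list. For $k=0,1,2,\dots$:

1. If $h_k=0$, stop. Otherwise choose $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$.
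2. For $0\le m\le k$: if some $(p,h)\in\mathcal P_m$ satisfies $\|p-q^k\|>2^{-m}h+\sqrt{h_k}$, increase $i_m$ by one and empty $\mathcal P_m$.
3. For $0\le m\le k$: set $x^{k,m}:=p^{k,i_m}$ and append $(x^{k,m},h_k)$ to $\mathcal P_m$.
4. Set $\mu_k:=\mu(x^{k,0},\dots,x^{k,k};3h_k)$.
5. Evaluate $H$ at the trial points $x^{k,\mu_k},p^{k,1},p^{k,2},\dots$ in this order. Let $q^{k+1}$ be the first one at which $\|H\|\le h_k/2$.

---

**Theorem 4.6.** *Let Assumption 3.2 hold and let $F'(\bar u)\in\mathcal S$. For all $q^0$ sufficiently close to $\bar q$, Algorithm 2 is well-defined, rejects only finitely many trial points in total, and converges q-superlinearly to $\bar q$. In particular, the sequence of all points at which $H$ is evaluated converges q-superlinearly to $\bar q$.*

*Proof.* By Lemma 3.3 1) and the calmness of $\hat G$, there are $c,L_H>0$ and $\delta_2\in(0,\delta_1]$ with

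$$c\|q-\bar q\|\le\|H(q)\|\le L_H\|q-\bar q\|\qquad\text{on }\mathbb B_{\delta_2}(\bar q).\tag{4.5}$$

For every $\varepsilon>0$ there are a member $D(\varepsilon)$ of $(D_i)$ and a radius $\delta(\varepsilon)\in(0,\delta_2]$ such that

$$0<e_k<\delta(\varepsilon),\quad D_i=D(\varepsilon)\qquad\Longrightarrow\qquad\|p^{k,i}-\bar q\|\le\varepsilon h_k.\tag{4.6}$$

Indeed, (3.2) and (4.5) give this bound for the unrestricted step if $D(\varepsilon)$ is close to $A$ and $e_k$ is small. That step has norm at most $(1/c+\varepsilon)h_k$, which is below $\sqrt{h_k}$ for small $e_k$.

Let $\delta_3:=\delta(1/(2L_H))$. Take $q^0$ so close to $\bar q$ that $e_0<\delta_3$ and $\sqrt{h_0}\le\min\{c,\delta_3/3\}$. Suppose that $e_k<\delta_3$ and $0<h_k\le h_0$. Then

$$e_k\le h_k/c\le\sqrt{h_k},\tag{4.7}$$

so all trial points lie within $2\sqrt{h_k}<\delta_3$ of $\bar q$. By (4.5) and (4.6), one of them is accepted. By induction the algorithm is well-defined, and it either stops at $\bar q$ or produces $q^k\to\bar q$ with $h_k\to0$. We consider the second case.

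Fix $m$ and suppose that $i_m$ increases infinitely often. Then, at arbitrarily late iterations, it reaches an index of $D(2^{-m})$ while $\mathcal P_m$ is emptied. If such an iteration is late enough, (4.6) shows that every pair appended with this index satisfies $\|p-\bar q\|\le2^{-m}h$. By (4.7) such pairs never trigger step 2, which is a contradiction.

Thus $i_m$ is eventually constant. A pair appended afterwards satisfies $\|p-q^k\|\le2^{-m}h+\sqrt{h_k}$ for all later $k$. Letting $k\to\infty$ gives $\|p-\bar q\|\le2^{-m}h$.

Consequently, for fixed $m$ and all large $k$, we have $\|x^{k,j}-\bar q\|\le2^{-j}h_k$ for $0\le j\le m$. Lemma 2.4 2) yields $\|x^{k,\mu_k}-\bar q\|\le4\cdot2^{-m}h_k$. As $m$ is arbitrary, $\|x^{k,\mu_k}-\bar q\|=o(h_k)$. By (4.5) the first trial point is accepted for all large $k$, and $e_{k+1}=o(e_k)$. $\square$

## 5. Necessity of separability.

### 5.1. Deterministic methods.

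The *answer* of a problem at $q$ consists of $G(q)$, $F(G(q))$, $\hat G(q)$, and one element each of $\partial G(q)$ and $\partial\hat G(q)$.

**Definition 5.1.** *A* deterministic method *is any map that assigns a point $q^{k+1}$ to a starting point $q^0$ and a list of answers at $q^0,\dots,q^k$. It is* locally q-superlinear *on a problem if its iterates converge q-superlinearly to $\bar q$ for all $q^0$ in some neighborhood of $\bar q$.*

The neighborhood may depend on the problem in any way. We require no continuity or computability of the method, and we extend it arbitrarily where it is undefined. With their free choices fixed, the algorithm of [17] and Algorithm 1 are deterministic methods. So is Algorithm 2 if every trial point counts as an iterate.

We call a problem *smooth* if

- $Q=U$ and $G=\mathrm{id}$;
- $F\in C^2$ has a bounded second derivative, and $\hat G\in C^1$;
- the generalized derivatives are the classical ones;
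- $H(\bar q)=0$ and $H'(\bar q)$ is invertible.

Smooth problems satisfy Assumption 3.2. If $U$ is a Hilbert space, they also satisfy [17, Assumption 3.3]. Their answer at $x$ amounts to the triple $(F(x),\hat G(x),\hat G'(x))$.

### 5.2. Preliminaries.

Throughout this subsection $U$ and $V$ are infinite-dimensional separable Hilbert spaces. We fix a deterministic method for $Q=U$ and an operator $\Lambda\in\mathcal L(U,V)$.

Choose countable dense sets $U_0\subset U$ and $V_0\subset V$, and a countable dense subset $\mathcal K_0\ni0$ of the compact operators. An answer is *rounded* if it belongs to $V_0\times V_0\times(\Lambda+\mathcal K_0)$. A *history* $\mathfrak h$ is a starting point in $U_0$ followed by finitely many rounded answers. Let $x(\mathfrak h)$ be the point that the method assigns to $\mathfrak h$, or the starting point if $\mathfrak h$ contains no answer.

The set $X_0$ of all points $x(\mathfrak h)$ is countable. If a problem has rounded answers on all of $X_0$, then every run that starts in $U_0$ stays in $X_0$.

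The first lemma says that, outside a separable set of derivatives, no history enables the method to predict all Newton steps.

**Lemma 5.2.** *There is a separable set $\mathcal A_0\subset\mathcal L(U,V)$ with the following property. If $A\notin\mathcal A_0$ and $L:=A+\Lambda$ is invertible, then there is $\varepsilon>0$ such that for every history $\mathfrak h$, every $f\in V_0$, and every rational $t>0$, some $g\in V_0$ satisfies $t<\|f+g\|<2t$ and*

$$\big\|x\big(\mathfrak h,(f,g,\Lambda)\big)-x(\mathfrak h)+L^{-1}(f+g)\big\|>\varepsilon t.\tag{5.1}$$

*Proof.* For $n\in\mathbb N$ let $\mathcal A(n,\mathfrak h,f,t)$ consist of those $A$ for which $A+\Lambda$ is invertible and the left-hand side of (5.1) is at most $t/n$ for all $g\in V_0$ with $t<\|f+g\|<2t$. If $A$ and $\tilde A$ belong to this set, then

$$\|(A+\Lambda)^{-1}w-(\tilde A+\Lambda)^{-1}w\|\le2t/n$$

for a dense set of $w$ in the shell $t<\|w\|<2t$. Hence the two inverses have distance at most $2/n$. Put

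$$\mathcal A_0:=\bigcap_{n}\ \bigcup_{\mathfrak h,f,t}\mathcal A(n,\mathfrak h,f,t).$$

For every $n$, the image of $\mathcal A_0$ under $A\mapsto(A+\Lambda)^{-1}$ is covered by countably many sets of diameter at most $2/n$. This image is therefore separable. So is $\mathcal A_0$, because inversion is continuous. If $A\notin\mathcal A_0$, take $\varepsilon=1/n$ for an $n$ whose union omits $A$. $\square$

For the rest of this subsection we fix such $A$, $L$ and $\varepsilon$, and we put $c:=\varepsilon/(2\|L^{-1}\|)$.

Let $\chi:U\to[0,1]$ be a smooth function of $\|x\|^2$ that equals $1$ on $\mathbb B_{1/2}(0)$ and vanishes outside $\mathbb B_{3/4}(0)$. Set $\chi_{x,r}:=\chi((\cdot-x)/r)$. The $j$th derivative of $\chi_{x,r}$ is bounded by a constant times $r^{-j}$ for $j=0,1,2$.

Let $\mathcal X$ be the space of pairs $W=(N,\hat N)\in C_b^2(U,V)\times C_b^1(U,V)$ such that $\hat N'(x)$ is compact for every $x$. Here $C_b^j$ denotes the $C^j$ mappings whose derivatives of order $0,\dots,j$ are bounded. With the sum of the corresponding supremum norms, $\mathcal X$ is a Banach space. We identify $W$ with the problem

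$$F=A+N,\qquad\hat G=\Lambda+\hat N,\qquad H=F+\hat G .$$

A pair $(W,z)\in\mathcal X\times U$ is *admissible* if all answers on $X_0$ are rounded and

$$z\notin X_0,\qquad H(z)=0,\qquad N'(z)=0,\qquad N''(z)=0,\qquad\hat N'(z)=0.$$

**Lemma 5.3.** *Let $W\in\mathcal X$, let $O\subset U$ be open, let $P\subset U$ be finite, and let $\zeta>0$. There is $\tilde W\in\mathcal X$ with $\|\tilde W-W\|\le\zeta$ whose answers on $(X_0\cap O)\setminus P$ are rounded. The difference $\tilde W-W$, together with the derivatives that enter its norm, vanishes on $P$ and outside $O$. In particular, admissible pairs exist.*

*Proof.* Enumerate $(X_0\cap O)\setminus P$ without repetition as $x_1,x_2,\dots$. Choose $r_i>0$ such that $\mathbb B_{r_i}(x_i)$ lies in $O$ and misses $P\cup\{x_1,\dots,x_{i-1}\}$. In step $i$ add the pair

$$\Big(\chi_{x_i,r_i}\,a,\ \ \chi_{x_i,r_i}\,\big(b+K(\cdot-x_i)\big)\Big)\in\mathcal X,$$

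where $a,b\in V$ and $K$ is compact. This changes the answer at $x_i$ by $(a,b,K)$. By density we can make that answer rounded with a correction of norm at most $2^{-i}\zeta$. Later steps do not change it, and the series of corrections converges in $\mathcal X$.

To obtain an admissible pair, choose $z\notin X_0$ and apply this construction to $N=0$, $\hat N\equiv-Lz$, $O=U$, and $P=\{z\}$. $\square$

The next lemma exploits a very successful step. If an iterate is much closer to the solution than its predecessors, we can move the solution without changing the earlier answers, and the following step is slow.

**Lemma 5.4.** *For every $\zeta>0$ there is $\gamma=\gamma(\zeta)\in(0,1)$ with the following property. For every admissible $(W,z)$ there is $r_0>0$ such that, for all $r\in(0,r_0]$ and all histories $\mathfrak h$ with $x:=x(\mathfrak h)\in\mathbb B_{\gamma r}(z)$, there is an admissible $(W_+,z_+)$ satisfying:*

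*1) $\|W_+-W\|\le\zeta$ and $z_+\in\mathbb B_r(z)$;*

*2) $W_+$ and $W$ have the same answers outside $\mathbb B_r(z)$;*

*3) the point $x_+$ generated from $\mathfrak h$ and the answer of $W_+$ at $x$ obeys $\|x_+-z_+\|>c\,\|x-z_+\|$.*

*Proof.* We take $r_0\le1$ and require $\gamma(1+4\|L^{-1}\|)<1/2$. Consider the linearizations

$$F_z(y):=F(z)+A(y-z),\qquad\hat G_z(y):=\hat G(z)+\Lambda(y-z).$$

Choose a rational $t\in(\gamma r,2\gamma r)$, and choose $f\in V_0$ such that $a:=f-F_z(x)$ has norm at most $\gamma r^2$. Let $g$ be given by Lemma 5.2 and put $b:=g-\hat G_z(x)$. Since $H(z)=0$, we have $a+b=f+g-L(x-z)$. Hence $\|b\|\le(5+\|L\|)\gamma r$.

Define $W_1\in\mathcal X$ by

$$F_1:=F+\chi_{z,r}\,(a+F_z-F),\qquad\hat G_1:=\hat G+\chi_{z,r}\,(b+\hat G_z-\hat G).$$

Let $\vartheta(r)$ be the supremum of $\|N''\|+\|\hat N'\|$ over $\mathbb B_r(z)$. Admissibility gives $\vartheta(r)\to0$ as $r\to0$. On this ball the $j$th derivative of $F-F_z$ is bounded by $\vartheta(r)r^{2-j}$ for $j\le2$, and that of $\hat G-\hat G_z$ by $\vartheta(r)r^{1-j}$ for $j\le1$. The product rule yields

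$$\|W_1-W\|\le C_\chi\big((6+\|L\|)\gamma+\vartheta(r)\big),$$

where $C_\chi$ depends only on $\chi$. We fix first $\gamma$, independently of $(W,z)$, and then $r_0$, so that the right-hand side is at most $\zeta/2$.

On $\mathbb B_{r/2}(z)$ we have $F_1(y)=f+A(y-x)$ and $\hat G_1(y)=g+\Lambda(y-x)$. The answer at $x$ is thus the rounded triple $(f,g,\Lambda)$. The point $z_1:=x-L^{-1}(f+g)$ differs from $x$, lies in $\mathbb B_{r/2}(z)$ by the choice of $\gamma$, and is a zero of $F_1+\hat G_1$. By (5.1),

$$\|x_+-z_1\|>\varepsilon t\ge c\,\|x-z_1\|.\tag{5.2}$$

It remains to restore admissibility. Choose $r'>0$ with $\mathbb B_{r'}(z_1)\subset\mathbb B_{r/2}(z)\setminus\{x\}$. For $z_+\in\mathbb B_{r'/2}(z_1)\setminus X_0$, add $\chi_{z_1,r'}L(z_1-z_+)$ to $\hat G_1$. Near $z_+$ the two mappings remain affine with derivatives $A$ and $\Lambda$, and their sum is $L(\cdot-z_+)$. If $z_+$ is close enough to $z_1$, this correction has norm at most $\zeta/4$, and (5.2) implies 3). Finally, apply Lemma 5.3 with $O=\mathbb B_r(z)$, $P=\{x,z_+\}$, and tolerance $\zeta/4$. $\square$

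We now repeat this modification. Since the convergence neighborhood may depend on the problem, we treat infinitely many starting points on a single problem.

**Proposition 5.5.** *There are a smooth problem with $F'(\bar q)=A$ and $\hat G'(\bar q)=\Lambda$ and a sequence of starting points tending to $\bar q$ such that none of the corresponding runs converges q-superlinearly to $\bar q$.*

*Proof.* Let $(j_n)_{n\in\mathbb N}$ contain every natural number infinitely often. Start with an admissible pair $(W_0,z_0)$ and $R_0:=1$. In stage $n$ we construct an admissible pair $(W_n,z_n)$ and a ball $O_n:=\mathbb B_{R_n}(z_n)$ such that

$$R_n\le1/n,\qquad\overline{O_n}\subset O_{n-1},\qquad W_n\text{ and }W_{n-1}\text{ have the same answers outside }O_{n-1}.\tag{5.3}$$

*Stage $n$.* Write $j:=j_n$ and $(W,z):=(W_{n-1},z_{n-1})$. If $j$ occurs for the first time, choose the starting point of run $j$ in $U_0\cap O_{n-1}$. Let $(x^k)$ be the run from this point on the problem $W$. It stays in $X_0$ and therefore avoids $z$.

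Let $l$ be the number of earlier stages for run $j$ in which Case 3 below occurred. Take $\gamma$ and $r_0$ from Lemma 5.4 with $\zeta:=2^{-j-l}$. Choose $0<R\le\min\{R_{n-1},r_0\}$ such that $x^0,\dots,x^n\notin\mathbb B_R(z)$.

*Case 1: The run never enters $\mathbb B_{\gamma R}(z)$.* Keep $(W,z)$ and choose $R_n<\gamma R$ in accordance with (5.3).

Otherwise let $k>n$ be the first index with $x^k\in\mathbb B_{\gamma R}(z)$, and put

$$r:=\min\{R,\|x^0-z\|,\dots,\|x^{k-1}-z\|\}>0 .$$

*Case 2: $\|x^k-z\|\ge\gamma r$.* Then $r<R$, so $r=\|x^i-z\|$ for some $i$ with $n<i<k$. Keep $(W,z)$.

*Case 3: $\|x^k-z\|<\gamma r$.* Let $(W_n,z_n)$ be the pair that Lemma 5.4 provides for the history that produced $x^k$. The points $x^0,\dots,x^{k-1}$ lie outside $\mathbb B_r(z)$, so the run on $W_n$ still begins with $x^0,\dots,x^k$.

In Cases 2 and 3 the run on $W_n$ has indices $n<i<i'$ such that

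$$\|x^{i'}-y\|>\lambda\,\|x^i-y\|\tag{5.4}$$

holds for $y=z_n$. Here $\lambda=\gamma/2$ in Case 2 and $\lambda=c$ in Case 3. Choose $R_n$ so small that (5.3) holds, that (5.4) holds for all $y\in O_n$, and that $x^0,\dots,x^{i'}\notin O_n$. The last requirement can be met because $z_n\notin X_0$.

*Passage to the limit.* Each pair $(j,l)$ causes at most one modification, of norm at most $2^{-j-l}$. Hence $W_n$ converges in $\mathcal X$ to some $W_\infty=(N,\hat N)$. By (5.3), the points $z_n$ converge to a point $\bar q$ that lies in every $O_n$. Uniform convergence and continuity give $H(\bar q)=0$ and $N'(\bar q)=\hat N'(\bar q)=0$. Thus $W_\infty$ is a smooth problem with the required derivatives. It has the same answers as $W_n$ outside $O_n$. The starting points tend to $\bar q$ as $j\to\infty$.

Fix $j$ and consider run $j$ on $W_\infty$. If Case 1 occurred in one of its stages $n$, this run coincides with the run on $W_n$. It keeps the distance $\gamma R-R_n>0$ from $\bar q$ and does not converge to $\bar q$.

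Otherwise every stage $n$ of run $j$ yields (5.4) for the run on $W_\infty$, with $y=\bar q$ and $i>n$. The same $\lambda>0$ occurs infinitely often, because either Case 3 occurs infinitely often, or $l$ and hence $\gamma$ are eventually constant. But q-superlinear convergence would imply $\|x^{i'}-\bar q\|\le\lambda\|x^i-\bar q\|$ for all large $i$ and all $i'>i$. $\square$

### 5.3. Results.

The following characterization is the main result of this paper.

**Theorem 5.6.** *Let $U,V$ be separable Hilbert spaces and let $\emptyset\ne\mathcal S\subset\mathcal L(U,V)$. The following are equivalent.*

*a) $\mathcal S$ is separable in the operator norm.*

*b) For every Banach space $Q$ there is a deterministic method that is locally q-superlinear on every problem (P) that satisfies Assumption 3.2 and $F'(\bar u)\in\mathcal S$.*

*c) There is a deterministic method that is locally q-superlinear on every smooth problem with $F'(\bar u)\in\mathcal S$.*

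*Proof.* Theorem 4.6 shows that a) implies b). Clearly b) implies c).

Assume c). If $U$ or $V$ has finite dimension, then $\mathcal L(U,V)$ is separable. Otherwise there is an isometric isomorphism $J:U\to V$. Fix $n\in\mathbb N$ and let $\Lambda:=nJ$. For every $A\in\mathcal S$ with $\|A\|<n$ the operator $A+\Lambda$ is invertible. By c) and Proposition 5.5, every such $A$ belongs to the separable set $\mathcal A_0$ of Lemma 5.2. Thus $\mathcal S$ is a countable union of separable sets. $\square$

**Corollary 5.7.** *Let $U,V$ be separable Hilbert spaces and let $\mathcal S\subset\mathcal L(U,V)$ be a nonempty set of invertible operators. Consider all equations $\Phi(u)=0$ with $\Phi\in C^1(U,V)$, $\Phi(\bar u)=0$, and $\Phi'(\bar u)\in\mathcal S$. A deterministic method that uses one value of $\Phi$ per iterate and is locally q-superlinear on all of them exists if and only if $\mathcal S$ is separable.*

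*Proof.* For sufficiency use Theorem 4.6 with $G=\mathrm{id}$ and $\hat G=0$. For necessity we may assume that the spaces are infinite-dimensional. Applying the given method to $\Phi=F+\hat G$ defines a deterministic method for smooth problems. Proposition 5.5 with $\Lambda=0$ gives $\mathcal S\subset\mathcal A_0$. $\square$

Theorem 5.6 concerns q-superlinear convergence, and its counterexamples carry no Hölder bound on $\hat G'$. For bounded measurable multipliers the obstruction is much stronger. In the next theorem a method may know $G$ and $\hat G$ completely and may evaluate $F$ anywhere. From $q^0$ and $F(u^0),\dots,F(u^{k-1})$ it deterministically computes an iterate $q^k$ and an arbitrary evaluation point $u^k$.

**Theorem 5.8.** *Let $Q=U=V=L^2(0,1)$ and $\hat G=-\mathrm{id}$. There is a continuous affine mapping $G$ with the following property. For every method of the kind just described and every $\rho\in(0,1)$ there is $F\in C^2$ with bounded second derivative such that:*

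*1) Assumption 3.2 holds, and $F'(\bar u)$ is multiplication by a function $a\in L^\infty(0,1)$ with $\|a\|_\infty\le\rho$.*

*2) There are starting points arbitrarily close to $\bar q$ such that, for each of them, $\|q^k-\bar q\|\ge\beta^{k+1}$ holds for some $\beta>0$ and all $k$.*

*Proof.* Partition $(0,1)$, up to a null set, into intervals $I_\sigma$ indexed by the finite sequences $\sigma$ of natural numbers. Let $v_\sigma$ be the normalized indicator function of $I_\sigma$. Let $r_{\sigma,j}$ be the $j$th Rademacher function of $I_\sigma$, extended by zero. The functions $w_{\sigma,j}:=r_{\sigma,j}v_\sigma$ are orthonormal.

Define $S$ by $Sw_{\sigma,j}:=v_{\sigma j}$, where $\sigma j$ denotes concatenation, and let $S$ vanish on the orthogonal complement. Then $\|S\|=1$. We set

$$G(q):=v_\emptyset+Sq .$$

We will choose numbers $j_0,j_1,\dots$. They determine $\sigma_0:=\emptyset$, $\sigma_{n+1}:=\sigma_nj_n$, and $w_n:=w_{\sigma_n,j_n}$. Let $A_n$ be multiplication by $\rho\sum_{i<n}r_{\sigma_i,j_i}$. These operators converge strongly to a multiplication operator $A$ with $\|A\|=\rho$. Put

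$$\bar q:=\sum_{n\ge0}\rho^{n+1}w_n,\qquad\text{so that}\qquad\bar u=G(\bar q)=\sum_{n\ge0}\rho^nv_{\sigma_n},\qquad A\bar u=\bar q .\tag{5.5}$$

We serve countably many runs in rounds $n=0,1,\dots$. If $n+1=2^{p-1}(2k+1)$, then round $n$ performs step $k$ of run $p$. If $k=0$, this run starts at $\sum_{i<n}\rho^{i+1}w_i$. The starting points therefore tend to $\bar q$.

Let $\tilde q^n$ and $\tilde u^n$ be the iterate and the evaluation point of round $n$, and let $P_n:=\{\tilde u^0,\dots,\tilde u^n\}$. Choose $t_n\in(0,\rho^{n+1}/2]$ not larger than any distance between distinct points of $P_n$. Put $\varepsilon_n:=2^{-n}t_n^2/(n+1)$. Now choose $j_n$ so large that

$$|(\tilde q^n,w_n)|\le\tfrac12\rho^{n+1},\qquad\|u\|_{L^2(I_{\sigma_{n+1}})}\le\varepsilon_n\quad\text{for all }u\in P_n.\tag{5.6}$$

This is possible because the functions $w_{\sigma_n,j}$ are orthonormal and the intervals $I_{\sigma_nj}$ are disjoint. With the cutoff functions of section 5.2, set $N_0:=N_1:=0$ and

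$$N_{n+1}:=N_n-\sum_{u\in P_{n-1}}\chi_{u,t_{n-1}}\,(A_{n+1}-A_n)u\qquad(n\ge1).$$

We answer round $n$ with $(A_{n+1}+N_{n+1})(\tilde u^n)$. By construction, $A_{n+1}+N_{n+1}$ agrees with $A_n+N_n$ on $P_{n-1}$, so earlier answers are preserved.

By (5.6) we have $\|(A_{n+1}-A_n)u\|\le\varepsilon_{n-1}$ for $u\in P_{n-1}$. The $C_b^2$ norm of $N_{n+1}-N_n$ is therefore at most a constant times $n\,t_{n-1}^{-2}\varepsilon_{n-1}=2^{1-n}$. Hence $N_n\to N$ in $C_b^2$, and $F:=A+N$ reproduces all answers.

Comparing components along $v_{\sigma_{i+1}}$ gives

$$\|\tilde u^i-\bar u\|\ge\rho^{i+1}-\varepsilon_i\ge\tfrac12\rho^{i+1}\ge t_n\qquad(n\ge i).$$

Each cutoff function used above thus vanishes near $\bar u$. It follows that $F(\bar u)=A\bar u$ and $F'(\bar u)=A$. By (5.5) we have $H(\bar q)=0$, and $AS-\mathrm{id}$ is invertible because $\rho<1$. This proves 1).

Comparing components along $w_n$ gives $\|\tilde q^n-\bar q\|\ge\rho^{n+1}/2$. For run $p$ this reads $\|q^k-\bar q\|\ge\frac12\rho^{2^{p-1}(2k+1)}$, which proves 2) with $\beta=\frac12\rho^{2^p}$. $\square$

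*Remark 5.9.* 1) The bound in Theorem 5.8 counts evaluations of $F$. It therefore also excludes r-superlinear convergence for methods with any fixed number of evaluations per iteration.

2) If $F$ were affine, the two values $F(0)$ and $F(1)$ would reveal the multiplier. The obstruction comes from the smooth nonlinear term, which hides the multiplier on sets of small measure.

## 6. Conclusion and outlook.

The compactness hypothesis of infinite-dimensional quasi-Newton theory can be replaced by norm-separability of the class of possible derivatives, provided that the update is adapted to this class. This holds for structured semismooth equations in arbitrary Banach spaces. For $F$ acting between separable Hilbert spaces, no weaker condition on the class permits a deterministic, locally q-superlinear method with one evaluation per iterate.

Several questions remain open.

- Our lower bounds do not cover randomized methods or general Banach spaces.
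- We have not characterized the classes that permit r-superlinear convergence, or q-superlinear convergence when all remainders have Hölder order. Theorem 5.8 settles one basic case.
- We have not tested Algorithm 1 numerically. Its value in practice will depend on the cost of $F$ relative to the linear systems and projections.
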